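# The oracle complexity exponent of nonconvex stochastic optimization over compact constraint sets is 3 − 13/d + O(d⁻²)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under mean-squared smoothness, penalty and augmented Lagrangian methods find an $\epsilon$-KKT point of a nonconvex constrained stochastic problem with $\tilde{\mathcal O}(\epsilon^{-4})$ or $\tilde{\mathcal O}(\epsilon^{-3})$ stochastic gradients. The latter rate is usually called optimal. However, the lower bound behind this claim needs a domain and a dimension that grow with $1/\epsilon$, so it applies to no fixed compact feasible set. We study the optimal exponent $a_d$ for compact feasible sets with $d$ degrees of freedom. We prove that $a_d=2$ for $d\le5$ and that

$$3-\frac{13}{d+1}\ \le\ a_d\ \le\ 3-\frac{13}{d+9}\qquad\text{for all } d\ge4 .$$

The upper bounds hold with high probability under finite variance. The lower bound holds on the unit ball for all randomized algorithms, even if they see function values and reuse samples freely.

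**Keywords:** Nonconvex constrained optimization · Stochastic approximation · Oracle complexity · Lower bounds · High probability

**MSC codes:** 90C26 · 90C15 · 90C30 · 90C60

## 1 Introduction

We consider the stochastic program

$$\min_{x\in\mathbb R^n}\ f(x)=\mathbb E_\xi[F(x;\xi)]\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I, \tag{1}$$

where all functions are continuously differentiable and may be nonconvex. The constraints are known, while $f$ is accessible only through stochastic gradients. We write $\mathcal C$ for the feasible set and call $d=n-|\mathcal E|$ the number of *degrees of freedom*.

The fastest known methods for (1) assume mean-squared smoothness and use recursive variance reduction [4,5]. Zuo, Wang and Wang [16] show that their adaptive penalty method AdaSSP reaches an $\epsilon$-KKT point with high probability after $\tilde{\mathcal O}(\epsilon^{-4})$ stochastic gradients. They assume finite variance, a local LICQ, and that the iterates stay in a compact set. With predetermined penalty parameters, Shi et al. [13] obtain the exponent 3 from a nearly feasible start, and Lu et al. [11] obtain it under an error bound. The more recent methods of Li et al. [9] and Liu et al. [10] also have exponent 3.

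These rates are measured against the $\Omega(\epsilon^{-3})$ bound of Arjevani et al. [2]. The hard instances of [2] have dimension polynomial in $1/\epsilon$, and their approximate stationary points lie at distance $\Omega(\epsilon^{-1/2})$ from the starting point. They are therefore excluded by the compactness assumption of [16]. They also say nothing about a given compact feasible set, such as those of the two test problems in [16].

With exact oracles, a fixed dimension is known to change the complexity of finding stationary points; see Vavasis [14], Bubeck and Mikulincer [3], and Hollender and Zampetakis [7]. Fixed dimension is also the subject of the recent preprint [17]. To our knowledge, no lower bound beyond $\Omega(\epsilon^{-2})$ has been published for a mean-squared smooth oracle on a fixed compact set. Our goal is to find the best rate that any method can have in this setting.

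### 1.1 Contributions

Let $a_d$ be the optimal complexity exponent for $d$ degrees of freedom (Definition 2). Put

$$\underline a_d=3-\frac{13d-7}{d(d+1)},\qquad \overline a_d=3-\frac{13d-20}{d^2+7d-12}.$$

We prove that $a_d=2$ for $d\le5$ and that $\underline a_d\le a_d\le\overline a_d$ for $d\ge4$. Consequently,

$$a_d=3-\frac{13}{d}+\mathcal O(d^{-2}).$$

There are three consequences.

- With at most five degrees of freedom, finding a KKT point costs as much as estimating one gradient, up to logarithms.
- With twelve or more, it is polynomially harder.
- The exponent 3 is optimal for no fixed $d$, but no smaller exponent works for all $d$, even on the unit ball.

**Table 1** Stochastic gradient complexity under finite variance and mean-squared smoothness.

| Result | Setting | Complexity |
|---|---|---|
| AdaSSP [16] | bounded iterates, local LICQ | $\tilde{\mathcal O}(\epsilon^{-4})$ |
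| [9,10,11,13] | various constraint qualifications | $\tilde{\mathcal O}(\epsilon^{-3})$ |
| [2] | dimension and diameter grow with $1/\epsilon$ | $\Omega(\epsilon^{-3})$ |
| Theorem 1 | compact feasible set, MFCQ, $d\ge4$ | $\tilde{\mathcal O}(\epsilon^{-3+13/(d+9)})$ |
| Theorem 2 | compact feasible set, MFCQ, $d\le5$ | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Theorem 3 | unit ball of $\mathbb R^d$, $d\ge12$ | $\Omega(\epsilon^{-3+13/(d+1)})$ |

Several ingredients come from earlier work. Our estimators are multilevel Monte Carlo estimators in the sense of Heinrich [6], related to nested variance reduction [15]. Starting a local search from the best point of a random sample is due to Aldous [1]. Theorem 2 adapts the cut-and-flow scheme of [3]. Hidden descent paths are a standard device for lower bounds [3,8,14], and hiding a gradient behind a rare Bernoulli event comes from [2].

The main new ingredient is a hard instance with two scales of noise, in which the exit of a small hidden room is determined by a tilt that is smooth on a much larger scale. It matches, to first order in $1/d$, an algorithm that combines sampling with the exploration of a sublevel set.

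We do not determine $a_d$ exactly for $d\ge6$. Our upper bounds are also statements about oracle complexity only. The algorithms use the problem constants and solve deterministic subproblems over $\mathcal C$ exactly, and the hidden constants may be exponential in $n$.

### 1.2 Notation and organization

Norms are Euclidean. In Sections 2–4, constants in $\mathcal O(\cdot)$ may depend on the constraints, on $n$ and on the constants in the assumptions. The notation $\tilde{\mathcal O}(\cdot)$ also hides powers of $\log(1/\epsilon)$ and $\log(2/\delta)$, where $\delta$ is the failure probability. We use the optimality measure of [16].

**Definition 1 ($\epsilon$-KKT point)** A point $x$ is an $\epsilon$-KKT point of (1) if some $\lambda$ with $\lambda_{\mathcal I}\ge0$ satisfies

$$\|\nabla f(x)+\nabla c(x)\lambda\|\le\epsilon,\qquad \|c_{\mathcal E}(x)\|+\|[c_{\mathcal I}(x)]_+\|\le\epsilon,\qquad \lambda_i=0\ \text{ if } i\in\mathcal I,\ c_i(x)\le-\epsilon .$$

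Let $\xi^1,\xi^2,\dots$ be independent samples. A *query* is a pair $(x,k)$, and its answer is $\nabla F(x;\xi^k)$. An algorithm may be randomized, chooses its queries adaptively, and may use a sample at any number of points. Every query has unit cost.

**Definition 2 (Optimal exponent)** For $d\ge1$, let $a_d$ be the infimum of all $a$ with the following property. For each system of constraints with $d$ degrees of freedom, and each choice of $\mathcal X,G,\sigma,L$, some algorithm with $\mathcal O(\epsilon^{-a})$ queries returns an $\epsilon$-KKT point with probability at least $3/4$ on every instance satisfying Assumptions 1–3 below.

Section 2 presents the method and Section 3 the auxiliary lemmas. Sections 4 and 5 prove the upper and lower bounds, and Section 6 concludes.

## 2 The multilevel sample-and-flood method

After rescaling $x$ and $F$, we may suppose that $\mathcal C\subseteq[0,1]^n$ and that the variance and smoothness constants are at most one. This changes $\epsilon$ by a constant factor. Let $\epsilon\le1/(2n)$, fix $\eta\in[\epsilon,1]$, and let $w$ be the largest power of $1/2$ with $nw^2\le\eta$. Then $w\ge\frac12\sqrt{\eta/n}\ge\epsilon/2$.

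For $r=1,\frac12,\frac14,\dots$, let $\mathcal D_r$ be the family of closed dyadic subcubes of $[0,1]^n$ of side $r$ that meet $\mathcal C$. The cubes of $\mathcal D_w$ are called *cells*, and two cells are *neighbors* if they intersect. Fix a point $x_Q\in Q\cap\mathcal C$ in every cube. Adding a constant to $f$, we suppose that $f(x_Q)=0$ for the root $Q=[0,1]^n$.

For a cube $Q$ with parent $Q'$, define

$$\Delta_Q=\nabla f(x_Q)-\nabla f(x_{Q'}),\qquad R_Q=f(x_Q)-f(x_{Q'})-\langle\nabla f(x_{Q'}),x_Q-x_{Q'}\rangle .$$

For the root, put $\Delta_Q=\nabla f(x_Q)$. With $U$ uniform on $[0,1]$, unbiased estimates of $\Delta_Q$ and $R_Q$ are

$$\nabla F(x_Q;\xi)-\nabla F(x_{Q'};\xi),\qquad \big\langle\nabla F(x_{Q'}+U(x_Q-x_{Q'});\xi)-\nabla F(x_{Q'};\xi),\,x_Q-x_{Q'}\big\rangle. \tag{2}$$

We keep two tables. Each entry is a coordinatewise median-of-means estimate from its own block of samples. It is computed when first needed and then stored. Let $r_0$ be the largest dyadic side with $\sqrt n\,r_0\le\epsilon/48$, and let $J$ be the number of dyadic sides in $[r_0,1]$.

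The *gradient table* holds $\Delta_Q$ to accuracy $\epsilon/(48J)$ for cubes of side at least $r_0$. For $x\in\mathcal C$, let $g(x)$ be the sum of the entries along the chain from the root to a cube of $\mathcal D_{r_0}$ containing $x$.

The *value table* holds $\Delta_Q$ to accuracy $\eta'/r$ and $R_Q$ to accuracy $\eta'$ for cubes of side $r\ge w$, where $\eta'=\eta/(10J\sqrt n)$. Denote these entries by $\tilde\Delta_Q$ and $\tilde R_Q$. Starting from $\tilde g_Q=\tilde\Delta_Q$ and $\tilde f_Q=0$ at the root, set

$$\tilde g_Q=\tilde g_{Q'}+\tilde\Delta_Q,\qquad \tilde f_Q=\tilde f_{Q'}+\langle\tilde g_{Q'},x_Q-x_{Q'}\rangle+\tilde R_Q .$$

To *probe* a cell $Q$ means to compute the number

$$\hat f_Q=\min_{y\in Q\cap\mathcal C}\ \{\tilde f_Q+\langle\tilde g_Q,y-x_Q\rangle\} \tag{3}$$

and a minimizer $y_Q$.

The procedure $\mathrm{Descent}(x,h)$ repeats the step

$$x^+\in\arg\min\big\{\langle g(x),y-x\rangle+\|y-x\|^2:\ y\in\mathcal C,\ \|y-x\|\le w/2\big\}. \tag{4}$$

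If $\|x^+-x\|\le\epsilon/6$, the whole algorithm stops and outputs $x^+$. Otherwise the procedure continues from $x^+$. It returns the current point once its steps have total length at least $24h/\epsilon$.

**Algorithm 1** Multilevel sample-and-flood method

Input: $\epsilon$, $\eta$, $\delta$. Put $M=\lceil|\mathcal D_w|^{1/2}\rceil$.

1. Probe $\lceil M\log(2/\delta)\rceil$ independent uniformly random cells. Let $Q_0$ minimize $\hat f_Q$ among them, and put $v=\hat f_{Q_0}$.
2. Compute $\bar x=\mathrm{Descent}(y_{Q_0},7\eta)$ and probe a cell containing $\bar x$.
3. Call a probed cell *low* if $\hat f_Q<v-2\eta$. While some low cell has an unprobed neighbor, probe that neighbor.
4. Let $Q_1$ minimize $\hat f_Q$ among the low cells, and run $\mathrm{Descent}(y_{Q_1},3\eta)$.

Steps 1 and 2 lead into a sublevel set that meets few cells. Step 3 explores a component of this set, after which little decrease remains possible in Step 4.

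## 3 Preliminaries

**Assumption 1** *The set $\mathcal C$ is nonempty and lies in a compact convex set $\mathcal X$. The Mangasarian–Fromovitz constraint qualification (MFCQ) holds at every point of $\mathcal C$.*

**Assumption 2** *For $x\in\mathcal X$ we have $\mathbb E\nabla F(x;\xi)=\nabla f(x)$, $\|\nabla f(x)\|\le G$ and $\mathbb E\|\nabla F(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.*

**Assumption 3 (Mean-squared smoothness)** *For $x,y\in\mathcal X$ we have $\mathbb E\|\nabla F(x;\xi)-\nabla F(y;\xi)\|^2\le L^2\|x-y\|^2$.*

**Remark 1** The conditions on the oracle are those of [16], and the local LICQ of [16] implies MFCQ on $\mathcal C$. In the normalization of Section 2 we have $L,\sigma\le1$, so $\nabla f$ is 1-Lipschitz on $\mathcal X$.

**Lemma 1** *Under Assumption 1, a ball of radius $\rho\ge r$ meets $\mathcal O((\rho/r)^d)$ cubes of $\mathcal D_r$. In particular, $|\mathcal D_r|=\mathcal O(r^{-d})$.*

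*Proof* The gradients of the equality constraints are linearly independent on $\mathcal C$. By the implicit function theorem and compactness, $\mathcal C$ is covered by finitely many graphs of Lipschitz maps of $d$ variables. Each such graph satisfies the bound. □

The number $d$ enters the upper bounds only through Lemma 1, so it may be replaced by any larger integer.

The next lemma gives the accuracy and cost of the tables. For a cell $Q$, put $f_Q=\min_{Q\cap\mathcal C}f$.

**Lemma 2** *Under Assumptions 1–3, with $d\ge2$, the sample sizes can be chosen so that, with probability at least $1-\delta/2$,*

$$\|g(x)-\nabla f(x)\|\le\frac{\epsilon}{24},\qquad |\hat f_Q-f_Q|\le\eta,\qquad f(y_Q)\le\hat f_Q+\eta \tag{5}$$

*for all $x\in\mathcal C$ and all cells $Q$. The costs are as follows.*

*(i) Evaluating $g$ at the vertices of a polygonal path of length at most $S$, where $S\ge1$, takes $\tilde{\mathcal O}(\epsilon^{-2}S^{(d-2)/(d-1)})$ queries.*

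*(ii) Probing a family of cells takes $\tilde{\mathcal O}(\eta^{-2}\sum_{r\ge w}n_rr^4)$ queries, where $n_r$ is the number of cubes of $\mathcal D_r$ that contain a cell of the family.*

*Proof* For a random variable of variance at most $V$, the median-of-means estimate from $\mathcal O((1+V/h^2)\log(2/\delta'))$ samples has error at most $h$ with probability $1-\delta'$ [12]. The tables have polynomially many entries in $1/\epsilon$, and each entry estimates a deterministic quantity. By a union bound, all entries, computed or not, have the prescribed accuracy with probability $1-\delta/2$, at a logarithmic cost. Adaptive access to the tables therefore causes no difficulty.

On this event, the error of $g(x)$ is at most $J\cdot\epsilon/(48J)+\sqrt n\,r_0\le\epsilon/24$.

For a cube of side $r$, a geometric sum gives $\|\tilde g_Q-\nabla f(x_Q)\|\le2\eta'/r$. Since $\|x_Q-x_{Q'}\|\le2\sqrt n\,r$, each level adds at most $(2\sqrt n+1)\eta'$ to the error of $\tilde f_Q$. On $Q\cap\mathcal C$, the affine function in (3) thus differs from $f$ by at most

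$$3J\sqrt n\,\eta'+2\sqrt n\,\eta'+nw^2/2\le\eta .$$

This proves (5).

The estimates in (2) have second moments $\mathcal O(r^2)$ and $\mathcal O(r^4)$. Hence a cube of side $r$ costs $\tilde{\mathcal O}(r^2/\epsilon^2)$ queries in the gradient table and $\tilde{\mathcal O}(r^4/\eta^2)$ in the value table. This gives (ii).

The path in (i) meets $\mathcal O(\min\{S/r,r^{-d}\})$ cubes of $\mathcal D_r$. Moreover,

$$\min\{Sr,\ r^{2-d}\}\le(Sr)^{\frac{d-2}{d-1}}(r^{2-d})^{\frac1{d-1}}=S^{\frac{d-2}{d-1}}.$$

Summing over the $J$ sides gives (i). □

**Lemma 3** *Suppose that Assumptions 1–3 and (5) hold. If a step (4) stops the algorithm, then $x^+$ is a feasible $\epsilon$-KKT point. Otherwise,*

$$f(x^+)\le f(x)-\frac{\epsilon}{24}\|x^+-x\|.$$

*In particular, a point returned by $\mathrm{Descent}(x,h)$ has value at most $f(x)-h$.*

*Proof* Put $t=\|x^+-x\|$. If $t\le\epsilon/6$, then $t<w/2$, so $x^+$ is a local minimizer over $\mathcal C$ of the objective of (4). MFCQ gives multipliers, with the correct signs and exact complementarity, such that $g(x)+2(x^+-x)+\nabla c(x^+)\lambda=0$. Thus

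$$\|\nabla f(x^+)+\nabla c(x^+)\lambda\|\le3t+\epsilon/24\le\epsilon .$$

If $t>\epsilon/6$, comparison with $y=x$ in (4) gives $\langle g(x),x^+-x\rangle\le-t^2$. Hence

$$f(x^+)-f(x)\le-t^2+\frac{\epsilon t}{24}+\frac{t^2}2\le-\frac{\epsilon t}{24}.\qquad\square$$

## 4 Complexity analysis

**Theorem 1** *Let Assumptions 1–3 hold with $d\ge4$, and take $\eta=\epsilon^{4(3d-4)/(d^2+7d-12)}$. With probability at least $1-\delta$, Algorithm 1 outputs a feasible $\epsilon$-KKT point after $\tilde{\mathcal O}(\epsilon^{-\overline a_d})$ queries.*

*Proof* We have $\eta\ge\epsilon$ because $d\ge4$. Order the cells by $f_Q$. Since $M^2\ge|\mathcal D_w|$, Step 1 draws one of the first $M$ cells with probability at least $1-\delta/2$. Suppose that this happens and that (5) holds.

Every drawn cell has $f_Q\ge v-\eta$, while every low cell has $f_Q<v-\eta$. Hence there are fewer than $M$ low cells.

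By Lemma 3, correctness follows once we show that the algorithm stops. If it does not stop in Step 2, then $f(\bar x)\le v-6\eta$. The probed cell containing $\bar x$ is then low, and

$$\hat f_{Q_1}\le v-5\eta,\qquad f(y_{Q_1})\le\hat f_{Q_1}+\eta\le v-4\eta .$$

Suppose that it does not stop in Step 4 either. We claim that every iterate of Step 4 lies in a low cell. This holds for $y_{Q_1}$. If $x$ lies in a low cell, any cell $Q$ containing $x^+$ is that cell or a neighbor, because $\|x^+-x\|<w$. So $Q$ was probed. Since $\hat f_Q\le f(x^+)+\eta\le v-3\eta$, it is low, which proves the claim.

All these iterates therefore have value at least $\hat f_{Q_1}-\eta$, and the total decrease in Step 4 is at most $2\eta$. This contradicts Lemma 3 with $h=3\eta$.

It remains to count queries. The algorithm probes $\tilde{\mathcal O}(M)$ cells, and $M=\mathcal O(\eta^{-d/4})$. Since $\min\{M,r^{-d}\}r^4\le M^{1-4/d}$, Lemma 2(ii) bounds the cost of probing by $\tilde{\mathcal O}(\eta^{-(d+4)/4})$. The two descent paths have length $\mathcal O(\eta/\epsilon)$. By Lemma 2(i), the total cost is

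$$\tilde{\mathcal O}\Big(\eta^{-\frac{d+4}{4}}+\epsilon^{-2}(\eta/\epsilon)^{\frac{d-2}{d-1}}\Big).$$

For the stated $\eta$, both terms equal $\epsilon^{-a}$ with $a=(3d^2+8d-16)/(d^2+7d-12)=\overline a_d$. □

Since $\overline a_4=2$, Theorem 1 gives the rate $\tilde{\mathcal O}(\epsilon^{-2})$ for all $d\le4$. Replacing sampling by bisection gains one more dimension.

**Theorem 2** *Let Assumptions 1–3 hold with $d\le5$. Then a feasible $\epsilon$-KKT point can be found with probability at least $1-\delta$ using $\tilde{\mathcal O}(\epsilon^{-2})$ queries.*

*Proof* See Appendix A. □

**Remark 2** For large $d$, the constant 13 arises as $12+1$. Sampling and flooding reduce the decrease left for gradient steps to $\eta\approx\epsilon^{12/d}$. The descent path must also revisit cubes, and storing their entries saves a further factor of about $\epsilon^{1/d}$. The next section shows that nothing more can be saved at order $1/d$.

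## 5 Lower complexity bound

In this section the only constraint is $\|x\|^2-1\le0$, with $x\in\mathbb R^d$. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$.

**Theorem 3** *Let $d\ge12$. There is $\gamma_d>0$ such that the following holds for all sufficiently small $\epsilon$. For every randomized algorithm making at most $\gamma_d\,\epsilon^{-\underline a_d}$ queries, there is an instance on which it returns an $\epsilon$-KKT point with probability at most $1/4$. The instance satisfies Assumptions 2 and 3 on all of $\mathbb R^d$ with $G=\sigma=L=1$. The statement remains true if each query also returns $F(x;\xi^k)$.*

The instance contains a hidden cave inside a long known tube. The objective increases along the tube outside the cave and decreases along it inside the cave. The cave is a chain of rooms joined by thin corridors, and all approximate KKT points lie in the last room. In each room, a weak tilt leads to a small funnel, which leads to the exit. Noise hides both the tilt and the funnel.

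### 5.1 The hard instance

Put $D=d-1$ and $\theta=(D-8)/(D+2)\in(0,1)$, so that $(1-\theta)D/2=4+\theta$. For a large number $q$, define

$$\ell=q^{-\theta},\quad s=\ell q^{-2-\theta},\quad w=\ell q^{-4-\theta},\quad A=q^{1-\theta},\quad \kappa=\ell q^{-D},\quad p=\frac{\kappa^2}{\ell^2},\quad p'=\frac{\kappa^2}{w^2}.$$

The tube, the rooms, the funnels and the corridors will have widths of order $\ell$, $s$, $s/A$ and $w$. As $q\to\infty$ we have $\kappa\ll w\ll s/A\ll s\ll\ell\ll1$. Direct substitution gives

$$\kappa\ell^{1-D}=w^2,\qquad \frac\kappa A=q^{-d},\qquad \Big(\frac ws\Big)^D=\frac{p'}{A^D}=p,\qquad \Big(\frac s\ell\Big)^D=p\,\ell^D. \tag{6}$$

Write $x=(x_1,x')\in\mathbb R\times\mathbb R^D$ and $\mathbf e=(1,0)$. Let $\mathbb B^k(r)$ be the closed ball of radius $r$ about the origin of $\mathbb R^k$.

**Lemma 4** *For small $\ell$ there are an integer $T\asymp\ell^{-D}$, a number $S\asymp\ell^{1-D}$, and a smooth injective map $\Psi:[0,(T+1)\ell]\times\mathbb B^D(3\ell)\to\mathbb B^d(1/2)$ with the following properties.*

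*(i) Each $\Psi(t,\cdot)$ is an affine isometry, $\|\nabla\Psi\|+\|(\nabla\Psi)^{-1}\|\lesssim1$, and $\|\nabla^2\Psi\|\lesssim1/\ell$.*

*(ii) The first component satisfies $\partial_t\Psi_1\ge1/S$.*

*(iii) $\Psi(t,y)=(t,y)$ for $t\le\ell$, and $\Psi_1(t,y)=\Psi_1(t,0)$ for $t\ge T\ell$.*

*Proof* See Appendix B. □

The image of $\Psi$ is the *tube*, on which we use the coordinates $(t,y)$. For $0\le j\le T$, *zone* $j$ is the part with $j\ell\le t<(j+1)\ell$. On zone $j$ we put $u=3(t-j\ell)/\ell\in[0,3)$. By (ii) and (iii), all zones other than zone 0 lie in $\{x_1\ge\ell\}$.

Fix a smooth function $\phi$ with $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1,\infty)$ and $\phi'>0$ on $(0,1)$. Put $b(r)=1-\phi(r-1)$. Thus $b=1$ on $(-\infty,1]$ and $b=0$ on $[2,\infty)$.

**The clock.** Off the tube, let $\tau=S(1+x_1)$. On the tube, let

$$\tau=S\Big(1+b(\|y\|/\ell)\,\Psi_1(t,0)+\big(1-b(\|y\|/\ell)\big)\Psi_1(t,y)\Big).$$

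By Lemma 4, $\tau$ is smooth on $\mathbb R^d$, with $\|\nabla\tau\|\lesssim S$ and $\|\nabla^2\tau\|\lesssim S/\ell$. On the tube we have $\partial_t\tau\ge1$, and $\tau$ depends only on $t$ where $\|y\|\le\ell$.

**The cave.** Let $z_1,\dots,z_{T+1}$ be uniform on $\mathbb B^D(\ell/2)$ and $v_1,\dots,v_T$ uniform on $\mathbb B^D(1/2)$, all independent. Room $j$ has center $z_j$ and exit $o_j=z_j+sv_j$. Put $o_0=0$. The outgoing corridor of zone $j$ follows the curve

$$m_j(t)=(1-\phi(u-2))\,o_j+\phi(u-2)\,z_{j+1}.$$

For $1\le j<T$, define on zone $j$

$$\chi=\begin{cases} b\Big(\dfrac{\|y-z_j\|}{w+\phi(u)(s-w)}\Big), & 0\le u\le1,\\[2mm] (1-\phi(u-1))\,b_1+\phi(u-1)\,b_2, & 1\le u\le2,\\[1mm] b_2, & 2\le u<3,\end{cases} \tag{7}$$

where $b_1=b(\|y-z_j\|/s)$ and $b_2=b(\|y-m_j(t)\|/w)$. We call the part $1\le u\le2$ the *gate*. There, $b_2>0$ implies $b_1=1$.

At the two ends we make the following changes.

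- In zone $T$, use (7) with $b_2=0$.
- Put $\chi=1$ on the half-space $x_1\le\ell/3$.
- On the whole slab $\ell/3\le x_1<\ell$, use (7) with $j=0$, $(t,y)=(x_1,x')$ and $b_1=1$. Thus gate 0 is the slab $\ell/3\le x_1\le2\ell/3$.

Put $\chi=0$ everywhere else. Then $\chi:\mathbb R^d\to[0,1]$ is smooth, with $\|\nabla\chi\|\lesssim1/w$ and $\|\nabla^2\chi\|\lesssim1/w^2$. On the support of $\nabla\chi$ we have $S\le\tau\le2S$.

**The guides.** Let $\zeta(u)=\phi(u)(1-\phi(u-2))$, which equals one on the gate. Let

$$k(r)=\frac1A\int_r^\infty\phi(2\rho/w-1)\,b(A\rho/s)\,d\rho .$$

The function $k$ is nonincreasing, constant near 0, and zero for $r\ge2s/A$. Moreover, $k'=-1/A$ on $[w,s/A]$.

For $1\le j<T$, define the tilt, the bowl and the funnel on zone $j$ by

$$P_j=\zeta(u)\,b\Big(\frac{\|y\|}\ell\Big)\langle v_j,y\rangle,\qquad B_j=-\zeta(u)\,b\Big(\frac{\|y-z_j\|}{2s}\Big)\frac{\|y-z_j\|^2}{2s},\qquad K_j=\zeta(u)\,k(\|y-o_j\|),$$

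and extend them by zero. Put

$$K_0=-\frac1{2A}\sqrt{\|x'\|^2+w^2},\qquad H=K_0+\sum_{j=1}^{T-1}(P_j+B_j+K_j).$$

All these functions are smooth and have gradients of norm $\lesssim1$. Their Hessians have norm $\lesssim1/w$. For the tilts we have the stronger bound $\|\nabla^2P_j\|\lesssim1/\ell$.

**The oracle.** A sample $\xi=(\alpha_j,\alpha_j')_{j}$ consists of independent coins $\alpha_j\sim\mathrm{Bernoulli}(p)$ and $\alpha'_j\sim\mathrm{Bernoulli}(p')$. With a constant $\varsigma\in(0,1)$ fixed in Lemma 6, let

$$F(x;\xi)=\kappa\,\tau(1-2\chi)-\kappa\varsigma\Big(K_0+\sum_{j=1}^{T-1}\Big(\frac{\alpha_j}{p}P_j+B_j+\frac{\alpha'_j}{p'}K_j\Big)\Big). \tag{8}$$

Its mean over $\xi$ is $f=\kappa[\tau(1-2\chi)-\varsigma H]$.

**Lemma 5** *For every choice of the $z_j$ and $v_j$, Assumptions 2 and 3 hold on $\mathbb R^d$ with $G,\sigma,L\lesssim1$.*

*Proof* The bounds above and (6) give $\|\nabla f\|+\|\nabla^2f\|\lesssim\kappa S/w^2\lesssim1$.

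By independence of the coins, the variance of $\nabla F(x;\xi)-\nabla F(\tilde x;\xi)$ is at most

$$\sum_j\Big(\frac{\kappa^2}{p}\|\nabla P_j(x)-\nabla P_j(\tilde x)\|^2+\frac{\kappa^2}{p'}\|\nabla K_j(x)-\nabla K_j(\tilde x)\|^2\Big).$$

At most two indices contribute, because the zones are disjoint. Since $\kappa^2/p=\ell^2$ and $\kappa^2/p'=w^2$, the Hessian bounds make this sum $\lesssim\|x-\tilde x\|^2$. In the same way, the variance of $\nabla F(x;\xi)$ is $\lesssim\ell^2+w^2$. □

### 5.2 Location of the approximate KKT points

Let $\Omega$ be the part of zone $T$ where $\|y-z_T\|\le2s$.

**Lemma 6** *For a suitable $\varsigma=\varsigma(d)$ and all large $q$, the following holds. If $x\notin\Omega$ and $\lambda\ge0$, with $\lambda=0$ when $\|x\|\le1/2$, then*

$$\|\nabla f(x)+2\lambda x\|\gtrsim q^{-d}.$$

*Proof* Write $Vh$ for the derivative of a function $h$ at $x$ along a vector $V$. Then

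$$\kappa^{-1}Vf=(1-2\chi)V\tau-2\tau V\chi-\varsigma VH. \tag{9}$$

By (6), it suffices to find $V$ with $\|V\|\lesssim1$ and $-Vf\gtrsim\kappa/A$, such that $\langle V,x\rangle\le0$ if $\|x\|>1/2$. Note that points with $\|x\|>1/2$ lie off the tube.

We first define a forward vector $U$. Off the tube, let $U=\mathbf e$. Where the first or third line of (7) applies and $\chi>0$, we have $\chi=b(\|y-z(t)\|/\rho(t))$ with $\|z'\|+|\rho'|\lesssim1$. There we let

$$U=\partial_t+\Big(z'+\frac{\rho'}{\rho}(y-z)\Big)\cdot\partial_y,$$

so that $(y-z)/\rho$ has zero derivative along $U$. At all other points of the tube, let $U=\partial_t$.

In every case $\|U\|\lesssim1$ and $U\tau\ge1$. Outside the gates, $U\chi=0$. In a gate,

$$U\chi=\frac3\ell\,\phi'(u-1)(b_2-b_1)\le0 .$$

Fix $\varsigma$ so small that $\varsigma|UH|\le1/4$ everywhere.

*Case (i): $\chi\le1/4$.* By (9), $Uf\ge\kappa/4$, and we take $V=-U$. If $\|x\|>1/2$, then $V=-\mathbf e$ and $x_1>0$.

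*Case (ii): $1/4<\chi<3/4$.* We claim that $\|\nabla\chi\|\gtrsim1/\ell$. Outside the gates this follows by differentiating in $y$. In a gate, either $\chi=(1-\phi(u-1))b_1$ or $1-\chi=\phi(u-1)(1-b_2)$. One factor depends only on $t$ and the other only on $y$. Both exceed $1/4$, and one of them is at most $\sqrt3/2$. That factor has a derivative of norm $\gtrsim1/\ell$, which proves the claim.

Take $V=\nabla\chi/\|\nabla\chi\|$. Then $2\tau V\chi\gtrsim S/\ell$, while the other terms of (9) are $\lesssim S$ in absolute value. Hence $Vf\le-\kappa$ for large $q$. If $\|x\|>1/2$, then $x$ is in gate 0, so $V=-\mathbf e$ and $x_1>0$.

*Case (iii): $\chi\ge3/4$, $x$ is in gate $j$ with $1\le j<T$, and $\|y-o_j\|\ge w$.* Here $\|y-z_j\|<2s$. Let $V$ be the unit vector that keeps $t$ fixed and moves $y$ toward $o_j$. Then $V\tau=0$ and $Vb_2\ge0$.

The gradient of $b_1$ vanishes unless $\|y-z_j\|\ge s$. In that case $\langle y-z_j,y-o_j\rangle>0$, because $\|o_j-z_j\|\le s/2$. Thus $Vb_1\ge0$, and hence $V\chi\ge0$.

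Furthermore, $\nabla_y(P_j+B_j)=v_j-(y-z_j)/s=(o_j-y)/s$. Therefore

$$V(P_j+B_j+K_j)=\frac{\|y-o_j\|}{s}-k'(\|y-o_j\|)\ge\frac1A .$$

Since $|VK_0|\le1/(2A)$, we obtain $Vf\le-\kappa\varsigma/(2A)$.

*Case (iv): $\chi\ge3/4$, $x_1\le2\ell/3$ and $\|x'\|\ge w$.* Take $V=(0,-x'/\|x'\|)$. Then $V\tau=0$, $V\chi\ge0$ and $VH=VK_0\ge1/(3A)$. Hence $Vf\le-\kappa\varsigma/(3A)$. Also $\langle V,x\rangle\le0$.

*Case (v): all remaining points with $\chi\ge3/4$.* Such a point is not in gate $T$, because $x\notin\Omega$. If it is in another gate, then $b_1=b_2=1$. So $U\chi=0$ and $Uf\le-\kappa/4$, and we take $V=U$. If $\|x\|>1/2$, then $x_1\le2\ell/3$ and $\|x'\|<w$. This forces $x_1<0$, while $V=\mathbf e$. □

### 5.3 The cost of reaching the last room

**Lemma 7** *There is $\nu=\nu(d)>0$ such that the following holds for large $q$. A deterministic algorithm making $N\le\nu^2T/p$ queries to the values and gradients of (8) queries a point of $\Omega$ with probability at most $1/4$. The probability is over the $z_j$, the $v_j$ and the samples.*

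*Proof* We compare the real run with a simulated run in which the cave is disclosed one room at a time.

For a zone $j\ge1$, define two modifications of (8).

- The *room view* sets $b_2=0$ and $K_j=0$. It depends only on $z_j$ and $\alpha_jv_j$.
- The *blank view* sets $\chi=0$ and $B_j=K_j=0$. It depends only on $\alpha_jv_j$.

Call a query in zone $j$ *near* if $\|y-z_j\|\le4s$ or $\|y-m_j(t)\|\le4s$. For $j<T$, call it an *exit hit* if

$$\|y-m_j(t)\|\le2w,\qquad\text{or}\qquad \|y-o_j\|\le2s/A\ \text{ and its sample has }\alpha'_j=1 .$$

The blank view gives the true answer unless the query is near. The room view gives the true answer unless the query is an exit hit.

Put $n_0=\lfloor\nu/p\rfloor$. The simulation proceeds in stages $i=1,\dots,T-1$, and ends after $N$ queries or after stage $T-1$. In stage $i$, it answers as follows.

- In zones $j>i$, it uses the blank view.
- In zone $i$, it uses the room view, except that an exit hit is answered truthfully.
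- Everywhere else, it answers truthfully.

Stage $i$ ends with its first exit hit in zone $i$ or with its $n_0$th query, whichever comes first. A *jump* is a near query in a zone $j>i$ during stage $i$.

If there is no jump and stage $T-1$ is not completed, the simulation coincides with the real run. In that case no query lies in $\Omega$, since such a query would be a jump. We now bound the probabilities of these two failures.

*Jumps.* Fix $i$. Consider the auxiliary run that follows the simulation until stage $i$ begins. From then on it uses the views of stage $i$ forever, without testing for exit hits. Its queries are determined by $z_1,\dots,z_i$, the $v_j$ and the coins. The queries of stage $i$ are among the first $n_0$ that this run makes after that stage begins.

Condition on the variables just listed, and take one such query in a zone $j>i$. The vectors $z_j$ and $z_{j+1}$ are still independent and uniform. One of them has coefficient at least $1/2$ in $m_j(t)$. So the query is near with probability at most $(8s/\ell)^D+(16s/\ell)^D$. Summing over queries and stages and using (6), we get

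$$\mathbb P(\text{some jump})\lesssim Tn_0\,(s/\ell)^D\lesssim\nu . \tag{10}$$

*Completed stages.* Call zone $i$ *exposed* if the simulation queries it with a sample that has $\alpha_i=1$. Call stage $i$ *lucky* if it ends with an exit hit and zone $i$ was not exposed before that query. Every completed stage has $n_0$ queries, or has an exposed zone, or is lucky.

At most $N/n_0$ stages have $n_0$ queries.

Condition on all variables other than the coins $\alpha_j$ of the samples. Each query inspects at most one of these coins, and a coin not inspected before equals one with conditional probability $p$. The expected number of exposed zones is therefore at most $Np$.

To bound the probability that stage $i$ is lucky, use the auxiliary run above with $P_i$ deleted throughout. Its queries are independent of $v_i$, of $z_{i+1}$, and of the coins $\alpha'_i$ of all samples. If stage $i$ is lucky, the two runs make the same queries up to the end of that stage. Hence one of the first $n_0$ auxiliary queries of the stage is an exit hit.

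In $m_i(t)$, one of $sv_i$ and $z_{i+1}$ has coefficient at least $1/2$. The corresponding term is uniform on a ball of radius at least $s/4$. A fixed query is thus an exit hit with probability at most

$$(8w/s)^D+(4/A)^Dp'\lesssim p,$$

by (6). So stage $i$ is lucky with probability $\lesssim n_0p\le\nu$.

The expected number of completed stages is therefore $\lesssim N/n_0+Np+T\nu\lesssim\nu T$. By Markov's inequality, all $T-1$ stages are completed with probability $\lesssim\nu$. Together with (10), this proves the lemma when $\nu$ is small enough. □

*Proof of Theorem 3* By Lemma 5, dividing $F$ by a constant depending on $d$ gives $G,\sigma,L\le1$. Choose $q\asymp\epsilon^{-1/d}$ so that the bound of Lemma 6, after this division, exceeds $\epsilon$.

An $\epsilon$-KKT point with $\|x\|\le1/2$ has multiplier zero. Hence every $\epsilon$-KKT point lies in $\Omega$.

Treat the output of the algorithm as one further query, and apply Lemma 7 for each value of its random bits. With at most $\nu^2T/p-1$ queries, the success probability averaged over the instances is at most $1/4$. It is therefore at most $1/4$ for some instance. Finally,

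$$\frac Tp\asymp q^{D(2+\theta)},\qquad \frac{D(2+\theta)}{d}=\frac{(d-1)(3d-7)}{d(d+1)}=\underline a_d .\qquad\square$$

We can now combine the bounds.

**Theorem 4** *We have $a_d=2$ for $1\le d\le5$ and $a_d>2$ for $d\ge12$. For every $d\ge4$,*

$$3-\frac{13}{d+1}\ \le\ \underline a_d\ \le\ a_d\ \le\ \overline a_d\ \le\ 3-\frac{13}{d+9}.$$

*In particular, $a_d=3-13/d+\mathcal O(d^{-2})$.*

*Proof* The upper bounds follow from Theorems 1 and 2, with the algorithms halted when they exceed their query bounds.

The standard two-point argument gives $a_d\ge2$ for every $d$. On the unit ball take $F(x;\xi)=\frac12\|x\|^2-\xi x_1$ with $\xi\sim\mathcal N(\pm2\epsilon,1)$. At an $\epsilon$-KKT point, $x_1$ has the sign of $\mathbb E\xi$. By Pinsker's inequality, the laws of $N$ samples under the two signs are within $2\epsilon\sqrt N$ in total variation. Success with probability $3/4$ for both signs therefore requires $N\ge1/(16\epsilon^2)$.

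We have $\underline a_d>2$ exactly when $d^2-12d+7>0$, that is, when $d\ge12$. Theorem 3 covers these values. The two outer inequalities follow by clearing denominators. □

**Remark 3** The lower bound places no restriction on how the constraints are handled. It applies to every penalty, augmented Lagrangian or SQP method, whatever rule updates its parameters.

## 6 Conclusions

On compact feasible sets, the oracle complexity of nonconvex constrained stochastic optimization under mean-squared smoothness is governed by the number $d$ of degrees of freedom. The optimal exponent is 2 for $d\le5$, exceeds 2 for $d\ge12$, and equals $3-13/d+\mathcal O(d^{-2})$. The exact value of $a_d$ for $d\ge6$ remains open, including the first $d\in\{6,\dots,12\}$ at which it exceeds 2. We also do not know whether a single-loop method with small memory can attain these rates.

## Appendix A: Proof of Theorem 2

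*Proof* We may take $d=5$. Let $\eta=\epsilon$ and suppose that (5) holds. We maintain a rectangular block $\mathcal B$ of grid cubes of side $w$, a feasible point $x$ in a cell of $\mathcal B$, and a number $v$, such that

$$f(x)<v\le f_Q\quad\text{for every cell $Q$ that touches $\mathcal B$ but does not belong to it.} \tag{11}$$

Initially $\mathcal B$ is the whole grid, $x$ is any feasible point, and $v=+\infty$.

In each round, let $\rho$ be the longest side of $\mathcal B$, and consider the $\rho/w$ layers of cubes perpendicular to that side. Call a layer *central* if each of the two remaining parts has at most two thirds of the layers. At least $\rho/(3w)$ layers are central.

For $r<\rho$, Lemma 1 shows that $\mathcal O((\rho/r)^5)$ cubes of $\mathcal D_r$ meet $\mathcal B$. Each contains cells from at most $r/w$ layers. Averaged over the central layers, the number $n_r$ of Lemma 2(ii) is therefore $\mathcal O((\rho/r)^4)$. For $r\ge\rho$ it is $\mathcal O(1)$. Hence some central layer satisfies $\sum_rn_rr^4=\mathcal O(J)$, and it can be selected without any query.

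Probe the cells of this layer, at cost $\tilde{\mathcal O}(\epsilon^{-2})$. Let $v'$ be the least $\hat f_Q$ among them, with $v'=+\infty$ if there are none. If $v'+\eta<v$, replace $x$ by the corresponding $y_Q$. Then replace $x$ by $\mathrm{Descent}(x,3\eta)$. This path has length $\mathcal O(1)$ and costs $\tilde{\mathcal O}(\epsilon^{-2})$ queries.

Suppose that the algorithm does not stop. All points of the descent have value below $v$, and its steps are shorter than $w$. By (11), it stays in cells of $\mathcal B$.

Whether or not $x$ was replaced by $y_Q$, Lemma 3 shows that the final value is below $\min\{v,v'-\eta\}$. Every cell of the layer has $f_Q\ge v'-\eta$, so the final point lies in one of the two remaining parts. Take that part as the new block, and take $\min\{v,v'-\eta\}$ as the new $v$. Then (11) holds again.

Each round shrinks the longest side by a factor of at least $3/2$. After $\mathcal O(\log(1/\epsilon))$ rounds the block would be empty, which is impossible. So the algorithm stops, and Lemma 3 completes the proof. □

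## Appendix B: Proof of Lemma 4

*Proof* Let $h=\Lambda\ell$, where $\Lambda$ is a large constant, and let $k_0=\lfloor1/(8\sqrt D\,h)\rfloor$. Take a lattice path that starts at 0 and visits every vertex of $\{0,h,\dots,k_0h\}^D$ exactly once. Place it in the hyperplane $x_1=h$. Prepend the segment from the origin to $(h,0)$, and append a segment of length $h$ in the direction $\mathbf e$.

Within distance $h/4$ of each right-angle corner, replace the path by a scaled copy of one fixed smooth convex planar arc that joins the two edges smoothly. Let $\Gamma$ be the resulting curve, parametrized by arc length. It has length $\asymp\ell^{1-D}$. It satisfies $\Gamma_1'\ge0$, $\|\Gamma''\|\le C/h$ and $\|\Gamma'''\|\le C/h^2$, with $C$ absolute.

Let $E(t)$ be the orthonormal normal frame that starts at the last $D$ coordinate vectors and solves $E'=-\Gamma'(\Gamma'')^{\mathsf T}E$. Put $\Psi^0(t,y)=\Gamma(t)+E(t)y$. Then

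$$\partial_t\Psi^0=\big(1-\langle\Gamma'',Ey\rangle\big)\Gamma'.$$

For large $\Lambda$ and $\|y\|\le3\ell$, the scalar factor lies in $[1/2,2]$. Hence $\Psi^0$ satisfies (i), and $\partial_t\Psi_1^0\ge0$.

Up to rigid motions and scaling by $h$, the pieces of $\Gamma$ of length $3h$ lie on finitely many fixed embedded curves. By the tubular neighborhood theorem, $\Psi^0$ is therefore uniformly bi-Lipschitz over each such piece, once $\Lambda$ is large.

Choose $T$ so that $[T\ell,(T+1)\ell]$ parametrizes part of the final straight segment. Put $S=8(T+1)\ell$ and

$$\Psi(t,y)=\Psi^0(t,y)+\frac{\mathbf e}{S}\int_0^t\phi(r/\ell-1)\,dr .$$

The added term has norm at most $1/8$ and Lipschitz constant at most $1/S$, which tends to zero with $\ell$. Thus (i) persists, and the image lies in $\mathbb B^d(1/2)$ for small $\ell$.

For $t\le2\ell$ we have $\partial_t\Psi^0_1=1$, and for $t\ge2\ell$ the added term contributes $1/S$. This gives (ii). Property (iii) holds because both end segments are parallel to $\mathbf e$ and the added term vanishes for $t\le\ell$.

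Finally, suppose that $\Psi(t,y)=\Psi(\tilde t,\tilde y)$. Then the $x'$-components of $\Gamma(t)$ and $\Gamma(\tilde t)$ are within $6\ell$ of each other. Disjoint lattice edges are at distance at least $h$, and the lattice path visits no vertex twice. So $|t-\tilde t|\le3h$ when $\Lambda$ is large. On such a range, $\Psi$ is a small Lipschitz perturbation of a bi-Lipschitz map. Hence $(t,y)=(\tilde t,\tilde y)$. □
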